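# The Price of a Calibrated Center: A Bias–Certificate Trade-off for Learned Transport Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic-transport distributionally robust optimization (DRO) learns the center and ground cost of a transport ball that must contain the true conditional law. We study how much any such method can achieve when one ball serves $D$ tasks with a $D$-dimensional outcome. We assume densities bounded below on a cube. The error of the base model has Sobolev smoothness $s>1/2$ in the outcome and Hölder smoothness $\beta$ in a $d$-dimensional context, with $D>\kappa:=2+d/\beta$. For $n$ calibration samples, put
$$\rho=n^{-\frac{s+1}{\kappa s+D}},\qquad \rho_*=\max\Big\{n^{-\frac{s+3/2}{\kappa s+D}},\ n^{-1/\kappa}\Big\}.$$
For nondegenerate Lipschitz tasks, we prove that a center which understates total risk by at most $\Delta$ forces a worst-case certificate gap of order at least $\max\{\rho^2/(\rho+\Delta),\rho_*\}$. This holds for every learned ground cost, even when all marginals are known. For linear tasks and $\Delta\ge\rho$, a randomly weighted Wasserstein ball around a deliberately shifted center attains the bound within a factor of order $\log^2 n$. In this model, cost learning cannot improve the rate at a calibrated center, whereas miscalibrating the center improves it polynomially for linear tasks.

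## 1. Introduction

One forecast often supports several commitments. A grid operator buys reserves in several zones, and a retailer stocks several products, from a single joint predictive distribution. If an ambiguity set around that forecast contains the truth, its worst-case expectations certify all the commitments at once. The value of these certificates depends on how far they exceed the true risks.

Zhou, Cucuzzella and Zhu (2026) reduce this excess with diagnostic-transport DRO (DT-DRO). For scalar outcomes, they learn a map that moves the center of a transport ball toward the true law and also changes the ground cost. They prove a vanishing certificate gap, show that the new cost can lower the certificate at a fixed center, and propose a multivariate extension through copulas. This raises two questions. How much can the best learned cost gain? And should the center be moved toward the truth at all?

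We show that the two questions are linked. Let $\Gamma$ be the total certificate gap, and let $B$ be the amount by which the center understates total risk. In the model described in the abstract, every transport ball that contains the truth obeys, in the minimax sense,
$$\Gamma\,(\Gamma+B_+)\gtrsim\rho^2,\qquad \Gamma\gtrsim\rho_*.$$
An ordinary Wasserstein ball already attains $\Gamma\lesssim\rho$. To beat that rate by a large factor, the center must be too optimistic by a proportional multiple of $\rho$.

For linear tasks, this exchange is available up to logarithms. We shift a good estimate downward in a random direction and enlarge the radius to pay for the shift. The ball still contains the truth, and its certificates become polynomially tighter. The gain ends after half a derivative, when $s+1$ in the exponent has become $s+3/2$, or earlier if the rate $n^{-1/\kappa}$ for estimating a conditional mean is reached.

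**Related Work.** Certificates based on containment in a Wasserstein ball were developed by Mohajerin Esfahani and Kuhn (2018). Blanchet et al. (2019b) and Ohnemus et al. (2025) learn the cost. Guo (2026) learns the center and radius, with a certificate bound that increases in both the radius and the error of the center. Niles-Weed and Berthet (2022) show that $\rho$ is the minimax Wasserstein estimation rate when $d=0$. Their bound concerns a fixed metric. It does not constrain certificates from a learned cost, and Theorem 2 gives certificates that beat it. To our knowledge, neither side of the trade-off above was known.

Faster rates are available if containment is dropped (Blanchet et al., 2019a; Gao, 2023) or the outcome has independent components (Chaouach et al., 2023). We keep containment and allow dependence.

Our proofs borrow several ideas. Lemma 1 starts from the Lagrangian argument for transport DRO (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023). The hard family is of Assouad type (Tsybakov, 2009), and the pilot estimator adapts the minimum-distance construction of Niles-Weed and Berthet. Averaging along a typical direction is known to gain half a derivative, both for the X-ray transform (Natterer, 1986) and in velocity averaging (Golse et al., 1988). Shifting a distribution to obtain a one-sided coupling is familiar from up-right matching (Shor, 1986).

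## 2. Problem Setup

We observe $n$ i.i.d. pairs $(X_i,Y_i)$, with outcomes in $\mathcal Y=[0,1]^D$ and contexts uniform on $[-1,1]^d$. The case $d=0$ is allowed. Decisions are made at $x=0$, where the true law is $\mathbb P^\star$. We write $\mathbb Qf=\int f\,d\mathbb Q$, and $|\cdot|$ denotes the Euclidean norm or Lebesgue measure.

A *transport ball* has a center $\mu$ on $\mathcal Y$, a finite radius $\varepsilon\ge0$, and a Borel cost $c:\mathcal Y^2\to[0,\infty]$ with $c(y,y)=0$:
$$\mathcal U=\{\mathbb Q:\ \mathbb E\,c(Y,U)\le\varepsilon\text{ for some coupling of }Y\sim\mathbb Q,\ U\sim\mu\}.$$
For lower semicontinuous costs, this is the usual definition. The class includes Wasserstein balls of every order. It is closed under pushforward by Borel bijections, so it includes DT-DRO and any extension that transports a single ball.

There are $D$ tasks with losses $\ell_j(z_j,y)$. A *rule* outputs $\mu,c,\varepsilon$ and decisions $\widehat z_1,\dots,\widehat z_D$. It may use the sample, independent randomness, the losses and all model constants. We require only that the events below be measurable. With $f_j=\ell_j(\widehat z_j,\cdot)$ and certificates $\widehat v_j=\sup_{\mathbb Q\in\mathcal U}\mathbb Qf_j$, define
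$$\Gamma(\mathbb P)=\sum_{j}(\widehat v_j-\mathbb Pf_j),\qquad B(\mathbb P)=\sum_{j}(\mathbb Pf_j-\mu f_j).$$
We omit the argument when $\mathbb P=\mathbb P^\star$. If $v_j^\star$ is the optimal population risk of task $j$, then $\Gamma\le\sum_j(\widehat v_j-v_j^\star)$. Our lower bounds therefore also apply to the gap studied by Zhou et al., summed over tasks.

The *linear tasks* are $f_j(y)=y_j$. For them, $\Gamma$ is also the excess quantity purchased by a planner who buys just enough of each resource to cover its worst-case mean demand.

## 3. Proposed Framework

### 3.1 A shifted Wasserstein ball

Let $\widetilde{\mathbb P}$ be the pilot estimate of $\mathbb P^\star$ constructed in Appendix B.1. For $\lambda\in[1,2]^D$, define
$$\|v\|_\lambda=\max_j\frac{|v_j|}{\lambda_j},\qquad \tau^-(y)=\min_j\frac{y_j}{\lambda_j},\qquad \tau^+(y)=\min_j\frac{1-y_j}{\lambda_j}.$$
Then $y+t\lambda\in\mathcal Y$ exactly when $-\tau^-(y)\le t\le\tau^+(y)$.

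**Algorithm 1 (Shifted-center DRO).** The inputs are a bias allowance $\Delta$ and a margin $r$.

1. Draw $\lambda$ uniformly from $[1,2]^D$, independently of the sample.
2. Put $\sigma(y)=\min\{\Delta/(4D),\tau^-(y)\}$.
3. Let $\mu$ be the law of $\widetilde Y-\sigma(\widetilde Y)\lambda$, where $\widetilde Y\sim\widetilde{\mathbb P}$.
4. Return the ball with cost $\|y-u\|_\lambda$ and radius $\varepsilon=\widetilde{\mathbb P}\sigma+r$.

### 3.2 Why the shift helps

Every coupling satisfies $Y_j\le U_j+\lambda_j\|Y-U\|_\lambda$. For the linear tasks, this gives
$$\widehat v_j\le\mu f_j+\lambda_j\varepsilon=\widetilde{\mathbb P}f_j+\lambda_jr.\tag{1}$$
The shift cancels the corresponding part of the radius in all $D$ certificates at once.

The shift does make containment easier. Mass must now travel upward along $\lambda$ to reach the truth. Moving some of it further and some of it less far leaves the total cost unchanged. Estimation errors that cancel along these lines can thus be repaired without using the margin $r$.

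## 4. Theoretical Analysis

**Assumption 1 (Statistical model).** The known base density satisfies $p_{b,x}\ge2p_{\min}>0$ on $\mathcal Y$. The true density is $p_x=p_{b,x}+g_x\ge p_{\min}$. Extended by zero outside $\mathcal Y$, the residual satisfies
$$\|g_x\|_{H^s(\mathbb R^D)}\le L,\qquad \|g_x-g_{x'}\|_{L^2}\le L\|x-x'\|_\infty^\beta,$$
where $L>0$, $s>1/2$ and $0<\beta\le1$. Finally, $D>\kappa=2+d/\beta$.

Let $\mathcal P$ be this class of models. Let $\mathcal P_{\rm cop}$ be the subclass in which $p_x$ and $p_{b,x}$ have the same one-dimensional marginals for every $x$, so that only the copula is misspecified. Put
$$h_n=n^{-1/(\kappa s+D)},\qquad \rho=h_n^{s+1},\qquad \rho_*=\max\{h_n^{s+3/2},n^{-1/\kappa}\}.$$
Let $\bar\rho_*=\rho_*\log n$ if $D=3\kappa/2$, and $\bar\rho_*=\rho_*$ otherwise. The condition $D>\kappa$ implies that $D\ge3$ and that $\bar\rho_*/\rho$ vanishes polynomially.

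**Assumption 2 (Nondegenerate tasks).** There are a cube $K\subset\mathcal Y$ and constants $L_F,M$ such that, for every decision vector $z$, the map $F_z=(\ell_j(z_j,\cdot))_{j\le D}$ is $L_F$-Lipschitz on $\mathcal Y$ and
$$|K\cap F_z^{-1}(E)|\le M|E|\quad\text{for all Borel }E\subset\mathbb R^D.$$

The linear tasks satisfy Assumption 2. So do the procurement losses $c_pz_j+c_s(y_j-z_j)_+$ with $c_s>0$ and $0\le z_j\le\bar z<1$, taking $K=[\bar z,1]^D$.

Constants, including those hidden in $\lesssim$, may depend on the model and task parameters and on the confidence level. They never depend on $n$, $\Delta$ or the rule. Proofs are in the appendices.

### 4.1 A lower bound for every geometry

For a unit vector $e$ and $\vartheta\in(0,1]$, let $\mathsf W_{e,\vartheta}$ be the 1-Wasserstein distance of the norm
$$\|v\|_{e,\vartheta}=|v-\langle v,e\rangle e|+\vartheta|v|.$$

**Lemma 1 (One cost discounts one direction).** Let $\mathcal U$ be a transport ball, $F=(f_1,\dots,f_D)$ a bounded Borel map, and $\Xi\subset\mathcal U$ a finite set. There are a unit vector $e$ and a boundedly supported law $\nu$ such that, for all $\mathbb P\in\Xi$ and $\vartheta\in(0,1]$,
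$$\mathsf W_{e,\vartheta}(F_\#\mathbb P,\nu)\le\Gamma(\mathbb P)+\vartheta\,[\,2\Gamma(\mathbb P)+B(\mathbb P)\,].$$

A ball with tight certificates therefore yields an estimate of the *joint* law of the losses. This estimate is accurate to $\Gamma$ in all directions but one, and to $2\Gamma+B$ in the remaining direction. We bound the accuracy of such estimates, allowing that direction to depend on the data.

**Theorem 1 (Bias–certificate trade-off).** Under Assumptions 1 and 2, fix $\alpha'\in(0,1)$. There are $c_0>0$ and $n_0$ such that, for every $n\ge n_0$, every $\Delta\ge0$ and every rule, some model in $\mathcal P_{\rm cop}$ satisfies
$$\Pr\Big\{\mathbb P^\star\in\mathcal U,\ \ B\le\Delta,\ \ \Gamma\le c_0\max\Big\{\frac{\rho^2}{\rho+\Delta},\,\rho_*\Big\}\Big\}\le\alpha'.$$

Theorem 1 applies directly to the proposed copula extension of DT-DRO. Suppose task $j$ depends only on $y_j$. On $\mathcal P_{\rm cop}$, every true risk is then known without data, and a center with the correct marginals has $B=0$. Even so, a ball around such a center that reliably contains the truth has a worst-case gap of order at least $\rho$, whatever its cost.

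### 4.2 Valid radii and matching certificates

We first record the calibrated benchmark.

**Proposition 1 (Calibrated center).** Under Assumption 1, let the losses be uniformly Lipschitz in $y$ and fix $\alpha\in(0,1)$. For large $n$ and every model in $\mathcal P$, the Euclidean $\mathsf W_1$ ball of radius $C\rho$ around $\widetilde{\mathbb P}$ has the following properties with probability at least $1-\alpha$. It contains $\mathbb P^\star$ and has $\Gamma+|B|\lesssim\rho$. For the linear tasks, it also has $|B|\le\rho$.

**Theorem 2 (Shifted center).** Under Assumption 1, consider the linear tasks and fix $\alpha\in(0,1)$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $\Delta\ge\rho$. Run Algorithm 1 with
$$r=C\Big(\frac{\rho^2\log^2n}{\Delta}+\bar\rho_*\Big).$$
Then, for every model in $\mathcal P$,
$$\Pr\{\mathbb P^\star\in\mathcal U,\ \ B\le\Delta,\ \ \Gamma\le3Dr\}\ge1-\alpha.$$

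The optimal certificates need not come from a shrinking ball. For constant $\Delta$, the radius in Algorithm 1 stays bounded away from zero, while the gap is $O(\bar\rho_*)$.

### 4.3 The statistical price of calibration

Let $\Gamma_n^\star(\Delta)$ be the infimum of those $\delta$ for which some rule ensures $\mathbb P^\star\in\mathcal U$, $B\le\Delta$ and $\Gamma\le\delta$ with probability at least $1-\alpha$ throughout $\mathcal P$. Combining Theorem 1 (with $\alpha'<1-\alpha$), Proposition 1 and Theorem 2 gives the following.

**Corollary 1 (Minimax frontier).** Under Assumption 1, for the linear tasks, large $n$ and all $\Delta\ge\rho$,
$$\max\Big\{\frac{\rho^2}{\Delta},\rho_*\Big\}\ \lesssim\ \Gamma_n^\star(\Delta)\ \lesssim\ \min\Big\{\rho,\ \frac{\rho^2\log^2n}{\Delta}+\bar\rho_*\Big\}.$$
The same bounds hold with $\mathcal P_{\rm cop}$ in place of $\mathcal P$.

The calibrated endpoint is exact up to constants. So is the other endpoint, unless $D=3\kappa/2$. For $d=0$ and $s=1$, the rates are as follows, with logarithms omitted.

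| $D$ | Best gap, calibrated center | Best gap, any center | Bias needed to reach it |
|---|---|---|---|
| 3 | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-3/10}$ |
| 4 | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/4}$ |
| 10 | $n^{-1/6}$ | $n^{-5/24}$ | $n^{-1/8}$ |

The dimension condition explains why this effect is absent from the scalar analysis of DT-DRO. When $D<\kappa$, Appendix B.1 shows that the calibrated ball attains $n^{-1/\kappa}=n^{-\beta/(2\beta+d)}$. Zhou et al. obtain this rate up to logarithms under their smoothness and slope conditions, and it is the classical minimax rate for a conditional mean (Stone, 1980).

## 5. Conclusion

In the multivariate model of Assumption 1, learning the ground cost cannot improve the certificate rate for nondegenerate tasks while the center is calibrated. For linear tasks, accuracy of the center can be exchanged for sharper certificates according to $\Gamma B\approx\rho^2$, until the gap reaches $\rho_*$.

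We do not know whether the factor $\log^2n$ is necessary. The upper bound is proved only for linear tasks and for residuals that remain $H^s$ after extension by zero. It uses a randomized rule, known smoothness constants and a continuous center, and we make no claim about computational cost. The lower bound concerns a single ball that contains the truth. Sets with additional moment or marginal constraints fall outside it and may suit a copula extension better.

# Appendices

## A. Detailed proofs of the lower bound

### A.1 Proof of Lemma 1

Enumerate $\Xi$ as $\mathbb P_1,\mathbb P_2,\dots$. Glue feasible couplings along the center to obtain $U\sim\mu$ and $Y_i\sim\mathbb P_i$ on one probability space. The costs $\gamma_i=c(Y_i,U)$ satisfy $\mathbb E\gamma_i\le\varepsilon$. Add the candidate $Y_0=U$, with $\gamma_0=0$.

For $t\ge0$, define
$$V_j(t)=\sup\Big\{\mathbb E\sum_iw_if_j(Y_i):\ \mathbb E\sum_iw_i\gamma_i\le t\Big\},$$
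where $w$ ranges over random probability vectors on the candidates. The function $V_j$ is finite, concave and nondecreasing. Selecting $Y_i$ with probability $w_i$ defines a coupling with $\mu$, so $V_j(\varepsilon)\le\widehat v_j$.

If $\varepsilon>0$, let $\lambda_j\ge0$ be a supergradient of $V_j$ at $\varepsilon$. If $\varepsilon=0$, all $\gamma_i$ vanish and $V_j$ is constant, so take $\lambda_j=0$. In both cases, $V_j(t)\le\widehat v_j+\lambda_j(t-\varepsilon)$ for all $t\ge0$.

Put $\Phi_j=\max_i[f_j(Y_i)-\lambda_j\gamma_i]$. Concentrating $w$ on a maximizing index gives
$$\mathbb E\Phi_j\le\widehat v_j-\lambda_j\varepsilon.\tag{2}$$
Since $f_j(U)\le\Phi_j\le\sup f_j$, the vector $\Phi$ is bounded. Summing (2) over $j$ and using $\mathbb E\Phi_j\ge\mu f_j$ gives, for every $i\ge1$,
$$\varepsilon\sum_j\lambda_j\le\sum_j(\widehat v_j-\mu f_j)=\Gamma(\mathbb P_i)+B(\mathbb P_i).$$

The slack vector $S_i=\Phi+\lambda\gamma_i-F(Y_i)$ has nonnegative entries. By (2), $\mathbb E|S_i|\le\Gamma(\mathbb P_i)$. Let $\nu$ be the law of $\Phi$, and let $e=\lambda/|\lambda|$, or any unit vector if $\lambda=0$.

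We have $F(Y_i)-\Phi=\lambda\gamma_i-S_i$. The component of this vector orthogonal to $e$ has mean length at most $\Gamma(\mathbb P_i)$. The whole vector has mean length at most $2\Gamma(\mathbb P_i)+B(\mathbb P_i)$. This proves the lemma. ∎

### A.2 Perturbations that preserve all marginals

Let $\mathcal T=\{v_1,v_2,v_1^2,v_2^2,v_1v_2\}$ and $A=1+L_F\sqrt D$. Let $\mathcal G$ consist of the $L_F$-Lipschitz maps $G:[0,1]^D\to[-A,A]^2$ satisfying $|G^{-1}(E)|\le M(2A)^{D-2}|E|$ for all Borel $E$.

**Lemma 2.** There are $c_1>0$ and functions $\psi_1,\dots,\psi_N\in C_c^\infty((0,1)^D)$, all with zero one-dimensional marginals, such that every $G\in\mathcal G$ satisfies $|\int\phi(G)\psi_i|\ge c_1$ for some $\phi\in\mathcal T$ and some $i$.

*Proof.* Call a function additive if it has the form $\sum_jH_j(y_j)$. A continuous function is additive exactly when all its mixed second differences in distinct coordinates vanish.

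Fix $G\in\mathcal G$ and suppose all five functions $\phi(G)$ are additive. If $H$ and $H^2$ are additive, the mixed differences of $H^2$ show that at most one $H_j$ is nonconstant. Hence each of $G_1,G_2$ depends on at most one coordinate. Additivity of $G_1G_2$ then forces $G$ to depend on at most one coordinate. Its range is therefore a Lipschitz curve of zero area, which contradicts the definition of $\mathcal G$.

So some $\phi(G)$ has a nonzero mixed second difference, which by continuity can be taken at interior points. This difference is the integral of $\phi(G)$ against a signed measure on four points with zero one-dimensional marginals. Mollifying the measure gives an admissible $\psi$ with $\int\phi(G)\psi\ne0$. The absolute value of this integral stays bounded below on a uniform neighborhood of $G$.

The class $\mathcal G$ is uniformly closed, because its measure bound passes to limits on open sets by the portmanteau theorem and extends by outer regularity. It is therefore compact by Arzelà–Ascoli. A finite subcover completes the proof. ∎

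### A.3 Proof of Theorem 1

**Step 1: the hard family.** Take small parameters $h,\eta\in(0,1]$, to be fixed in Step 4. All constants in Steps 1–3 are independent of them. Set
$$a_0=\min\{h^s,(nh^D)^{-1/\kappa}\},\qquad a=\eta a_0,\qquad b=a_0^{1/\beta}.$$
Pack $\asymp h^{-D}$ cells $I=y_I+h[0,1)^D$ into $K$. Put $\psi_0=0$. For $\theta=(\theta_I)$ with entries in $\{0,\dots,N\}$, define
$$g_x^\theta(y)=\Big(1-\frac{\|x\|_\infty^\beta}{b^\beta}\Big)_+\ a\sum_I\psi_{\theta_I}\Big(\frac{y-y_I}{h}\Big).$$
Let $\mathbb P_\theta$ be the resulting law at $x=0$.

These residuals have zero marginals and sup norm $O(a)$. Disjointness of the supports gives $H^m$ norm $O(ah^{-m})$ for each fixed integer $m\ge0$. By interpolation, the $H^s$ norm is $O(ah^{-s})=O(\eta)$. The Hölder constant in $x$ is $O(ab^{-\beta})=O(\eta)$. For small $\eta$, all these models lie in $\mathcal P_{\rm cop}$.

**Step 2: most cells remain uncertain.** Give $\theta$ the uniform prior. Each observation's likelihood involves at most one $\theta_I$, so the posterior is a product of laws $w_I$. Call $I$ *good* if $\min_iw_I(i)\ge1/(2N+2)$.

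If two parameters differ in one cell, the Kullback–Leibler divergence between their sample laws is at most $n$ times the one-observation $\chi^2$ divergence. It is therefore
$$\lesssim nb^da^2h^D=\eta^2nh^Da_0^\kappa\le\eta^2.$$
Let $Q_i$ be the sample law given $\theta_I=i$, and let $\overline Q$ be the average of the $Q_i$. Convexity and Pinsker's inequality give
$$\mathbb E\sum_i\Big|w_I(i)-\frac1{N+1}\Big|=\frac1{N+1}\sum_i\|Q_i-\overline Q\|_1\lesssim\eta.$$
By two applications of Markov's inequality, at least half the cells are good with probability $1-O(\eta)$.

**Step 3: the posterior is spread out in every discounted metric.** Fix a sample for which at least half the cells are good. Fix any $z$, $e$, $\vartheta\in(0,1]$ and boundedly supported law $\nu$. Write
$$F=F_z,\qquad W(\theta)=\mathsf W_{e,\vartheta}(F_\#\mathbb P_\theta,\nu),\qquad \bar\vartheta=\max\{\vartheta,h\}.$$
In this step, probabilities and expectations refer to the posterior. We claim that, for a constant $c_2>0$ independent of these choices,
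$$\Pr\{W(\theta)\le c_2\,ah\,\bar\vartheta^{1/2}\}\lesssim h^{D-1}.\tag{3}$$

Use orthonormal coordinates on the range space of $F$, with $e$ last. Define
$$\Lambda v=h^{-1}(v_1,\dots,v_{D-1},\vartheta v_D),$$
so that $h|\Lambda v|\le\min\{|v|,\|v\|_{e,\vartheta}\}$. Label each cell by the coordinatewise integer part $q(I)\in\mathbb Z^D$ of $\Lambda F(y_I)$. Then $\Lambda F(I)\subset q(I)+[-A,A]^D$. We need two consequences of Assumption 2.

First, $F$ maps all cells with a common label into a box with $D-1$ sides of length $2Ah$. The remaining side has length at most $\min\{2Ah/\vartheta,L_F\sqrt D\}\lesssim h/\bar\vartheta$. Comparing volumes shows that each label is shared by $O(1/\bar\vartheta)$ cells.

Second, let $G_I(w)$ be the first two coordinates of $\Lambda F(y_I+hw)-q(I)$. Since $D\ge3$, both coordinates are orthogonal to $e$. The condition $G_I(w)\in E$ confines $F(y_I+hw)$ to a set of volume at most $h^2|E|(2Ah)^{D-2}$. Hence $G_I\in\mathcal G$.

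Let $\chi$ be a fixed smooth cutoff, equal to one on $[-A,A]^D$ and supported in $[-A-1,A+1]^D$. For each label $q$ and each $\phi\in\mathcal T$, acting on the first two coordinates, put
$$\varphi_{q,\phi}(v)=h\,(\phi\chi)(\Lambda v-q).$$
The supports have bounded overlap, so every sum $\sum\pm\varphi_{q,\phi}$ is $O(1)$-Lipschitz for $\|\cdot\|_{e,\vartheta}$. Kantorovich–Rubinstein duality gives
$$W(\theta)\gtrsim\sum_{q,\phi}\big|(F_\#\mathbb P_\theta-\nu)\varphi_{q,\phi}\big|.\tag{4}$$

Fix $(q,\phi)$. The expression inside the absolute value is a constant plus $\sum_I\zeta_I$, where $\zeta_I$ depends only on $\theta_I$. For cells with label $q$,
$$\zeta_I=ah^{D+1}\int\phi(G_I)\psi_{\theta_I}.$$
Let $\zeta_I'$ be independent copies. Symmetrization and Khintchine's inequality give the first inequality below. The second follows from Cauchy–Schwarz and the bound on the number of cells per label:
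$$\mathbb E\big|(F_\#\mathbb P_\theta-\nu)\varphi_{q,\phi}\big|\gtrsim\mathbb E\Big(\sum_I(\zeta_I-\zeta_I')^2\Big)^{1/2}\gtrsim\bar\vartheta^{1/2}\sum_{I:\,q(I)=q}\mathbb E|\zeta_I-\zeta_I'|.$$

For a good cell, take $(\phi,i)$ from Lemma 2. The two copies of $\theta_I$ equal $(i,0)$ with probability at least $(2N+2)^{-2}$, so $\mathbb E|\zeta_I-\zeta_I'|\gtrsim ah^{D+1}$ for this $\phi$. There are $\gtrsim h^{-D}$ good cells. Summing in (4) gives, for some $c_2>0$,
$$\mathbb EW\ge2c_2\,ah\,\bar\vartheta^{1/2}\ge2c_2\,ah^{3/2}.$$

Changing one $\theta_I$ moves mass $O(ah^D)$ within one cell, and so changes $W$ by $O(ah^{D+1})$. The Efron–Stein inequality gives $\operatorname{Var}W\lesssim a^2h^{D+2}$. Chebyshev's inequality now proves (3).

**Step 4: conclusion.** Let $\delta>0$ and $\vartheta=\delta/(\delta+\Delta)$. Condition on the sample and the rule's randomness, which fixes $\mathcal U$ and $F_{\widehat z}$. Consider the parameters $\theta$ for which
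$$\mathbb P_\theta\in\mathcal U,\qquad\Gamma(\mathbb P_\theta)\le\delta,\qquad B(\mathbb P_\theta)\le\Delta.$$
Lemma 1 supplies one pair $(e,\nu)$ such that all of them satisfy $W(\theta)\le\delta+\vartheta(2\delta+\Delta)\le3\delta$. By Step 2 and (3), the success probability averaged over the prior is $O(\eta+h^{D-1})$ whenever
$$3\delta\le c_2\,ah\max\{\vartheta,h\}^{1/2}.\tag{5}$$

Fix $\eta$ and $h_0$ small enough that this probability is at most $\alpha'$ for all $h\le h_0$. The maximum in the theorem is one of three quantities. In each case, (5) holds for large $n$ and a small constant $c_0\le1$.

- For $\delta=c_0\rho^2/(\rho+\Delta)$, take $h=h_n$, so that $ah=\eta\rho$. Since $\delta\le\rho$, we have $\delta\vartheta^{-1/2}=\sqrt{\delta(\delta+\Delta)}\le\sqrt{c_0}\,\rho$.
- For $\delta=c_0h_n^{s+3/2}$, take $h=h_n$, so that $ah^{3/2}=\eta h_n^{s+3/2}$.
- For $\delta=c_0n^{-1/\kappa}$, take $h=h_0$, so that $ah^{3/2}\asymp n^{-1/\kappa}$.

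Some $\theta$ has success probability no larger than the average. ∎

## B. Detailed proofs of the upper bounds

Let $\mathcal A_0=\{|\xi|\le1\}$ and $\mathcal A_m=\{2^{m-1}<|\xi|\le2^m\}$ for $m\ge1$. For $u\in L^2(\mathbb R^D)$ with Fourier transform $\widehat u$, put
$$\|u\|_{(m)}=\|\widehat u\|_{L^2(\mathcal A_m)},\qquad N_\gamma(u)=\sum_m2^{-\gamma m}\|u\|_{(m)},\qquad N'(u)=\sum_m(m+1)2^{-m}\|u\|_{(m)}.$$
If $u$ has zero integral and is supported in $[-2,1]^D$, then
$$\Big|\int ku\Big|\lesssim\operatorname{Lip}(k)\,N_1(u),\qquad\Big|\int y_j\,u\Big|\lesssim N_{3/2}(u).\tag{6}$$
To see this, multiply $k-k(0)$ or $y_j$ by a fixed smooth cutoff equal to one on that cube. The products have $H^1$ norm $O(\operatorname{Lip}(k))$ and $H^{3/2}$ norm $O(1)$, respectively. Then apply Plancherel's theorem and Cauchy–Schwarz on each shell.

### B.1 The pilot estimate and proof of Proposition 1

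Set $e_m=(2^{mD}/n)^{1/\kappa}$ if $2^mh_n\le1$, and $e_m=2^{-ms}$ otherwise. On shells of the first kind, put $b_m=e_m^{1/\beta}\le1$ and estimate $\widehat g_0(\xi)$ by
$$\frac1{nb_m^d}\sum_{i=1}^n\mathbf 1\{\|X_i\|_\infty\le b_m\}\big(\exp(-\mathrm i\,\xi\cdot Y_i)-\widehat p_{b,X_i}(\xi)\big).$$
On the other shells, use zero. Let $g^{\rm raw}$ be the inverse Fourier transform of this estimate.

On a shell of the first kind, the $L^2$ bias is $O(b_m^\beta)=O(e_m)$, and the integrated variance is $O(2^{mD}/(nb_m^d))=O(e_m^2)$. On the other shells, the Sobolev bound gives error $O(e_m)$. Thus $\mathbb E\|g^{\rm raw}-g_0\|_{(m)}\lesssim e_m$ for all $m$.

Using $n^{-1/\kappa}=h_n^{s+D/\kappa}$ and $D>\kappa$, summation gives
$$\sum_m2^{-m}e_m\lesssim\rho,\qquad\sum_m(m+1)2^{-m}e_m\lesssim\rho\log n,\qquad\sum_m2^{-3m/2}e_m\lesssim\bar\rho_*.$$
Hence the norm $\mathcal N=N_1/\rho+N'/(\rho\log n)+N_{3/2}/\bar\rho_*$ satisfies $\mathbb E\,\mathcal N(g^{\rm raw}-g_0)\lesssim1$.

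Fix a countable $L^2$-dense subset of the residuals at $x=0$ allowed by $\mathcal P$. Let $\widetilde g$ be its first element that comes within one of minimizing $\mathcal N(g^{\rm raw}-\cdot)$. Let $\widetilde{\mathbb P}$ have density $p_{b,0}+\widetilde g\ge p_{\min}$. Since $\mathcal N$ is continuous on $L^2$, the error $u=g_0-\widetilde g$ satisfies $\mathcal N(u)\le2\mathcal N(g^{\rm raw}-g_0)+1$. Therefore
$$\mathbb EN_1(u)\lesssim\rho,\qquad\mathbb EN'(u)\lesssim\rho\log n,\qquad\mathbb EN_{3/2}(u)\lesssim\bar\rho_*.\tag{7}$$

By (6), (7) and Markov's inequality, with probability at least $1-\alpha$ we have $\mathsf W_1(\mathbb P^\star,\widetilde{\mathbb P})\le C\rho$, and all coordinate means have error $O(\bar\rho_*)=o(\rho)$. On this event, every member of the ball is within $2C\rho$ of $\mathbb P^\star$. Proposition 1 follows. ∎

If instead $D<\kappa$, then $\sum_m2^{-m}e_m\lesssim n^{-1/\kappa}$. The same construction with $\mathcal N=n^{1/\kappa}N_1$ gives the rate quoted in Section 4.3.

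### B.2 A directional interpolation inequality

Write $\partial_\lambda=\lambda\cdot\nabla$.

**Lemma 3.** Let $u\in L^2$ have zero integral and support in $\mathcal Y$, and let $\lambda$ be uniform on $[1,2]^D$. There are nonnegative functions $Z_1,Z_2$ of $(u,\lambda)$ with $\mathbb E_\lambda Z_1\lesssim N'(u)$ and $\mathbb E_\lambda Z_2\lesssim N_{3/2}(u)$ such that, simultaneously for all 2-Lipschitz $k\in C^1(\mathbb R^D)$,
$$\Big|\int ku\Big|\le Z_1\sqrt V+Z_2,\qquad V=\int_{\mathcal Y}|\partial_\lambda k|.$$

*Proof.* We first freeze $k$ outside the cube along lines parallel to $\lambda$:
$$\bar k(y)=k\big(y+\min\{\tau^+(y),\max\{0,-\tau^-(y)\}\}\,\lambda\big).$$
This function is $O(1)$-Lipschitz and equals $k$ on $\mathcal Y$. Along each such line, its derivative is $\mathbf 1_{\mathcal Y}\partial_\lambda k$ almost everywhere. For $0<t\le1$, the difference $k_t=\bar k-\bar k(\cdot-t\lambda)$ is therefore $O(1)$-Lipschitz, with $\|k_t\|_\infty\lesssim1$ and $\|k_t\|_1\le tV$.

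For $m\ge1$, take a dilate $\Psi_m$ of a fixed Schwartz function, with $\widehat\Psi_m=1$ on $\mathcal A_m$ and $\widehat\Psi_m(0)=0$. Then $\|\Psi_m*k_t\|_\infty\lesssim2^{-m}$ and $\|\Psi_m*k_t\|_1\lesssim tV$. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$,
$$\|k_t\|_{(m)}\lesssim(2^{-m}tV)^{1/2}.\tag{8}$$
The same bound holds for $m=0$ without convolution.

Next let $M_tu(y)=t^{-1}\int_0^tu(y+w\lambda)\,dw$. As $t\to0$, $M_tu\to u$ in $L^2$, with supports in $[-2,1]^D$. Moreover,
$$M_tu-M_{2t}u=\tfrac12\,[M_tu-M_tu(\cdot+t\lambda)].$$
Telescoping gives
$$\int ku=\int\bar k\,M_1u+\frac12\sum_{i\ge1}\int k_{2^{-i}}\,M_{2^{-i}}u.$$
By (6) and (8), the claimed inequality holds with
$$Z_1=C\sum_{i\ge1}\sum_{m\ge0}2^{-(i+m)/2}\|M_{2^{-i}}u\|_{(m)},\qquad Z_2=CN_1(M_1u).$$

It remains to average over $\lambda$. The Fourier multiplier of $M_t$ has modulus at most $\min\{1,2/(t|\lambda\cdot\xi|)\}$. The variable $\lambda\cdot\xi$ has density at most $\sqrt D/|\xi|$. The squared multiplier therefore has mean $O(\min\{1,(t|\xi|)^{-1}\})$, and so for $t\le1$,
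$$\mathbb E_\lambda\|M_tu\|_{(m)}\lesssim\min\{1,(2^mt)^{-1/2}\}\,\|u\|_{(m)}.$$
Taking $t=1$ bounds $\mathbb E_\lambda Z_2$. The bound on $\mathbb E_\lambda Z_1$ follows from $\sum_{i\ge1}\min\{2^{-(i+m)/2},2^{-m}\}\lesssim(m+1)2^{-m}$. ∎

### B.3 Proof of Theorem 2

Let $u$ be the pilot error and put $\Delta'=\Delta/(4D)$. The direction $\lambda$ is independent of $u$. By (6), (7), Lemma 3 and Markov's inequality, with probability at least $1-\alpha$,
$$Z_1\lesssim\rho\log n,\qquad Z_2+\sum_j\Big|\int y_ju\Big|\lesssim\bar\rho_*.\tag{9}$$
We work on this event.

**Containment.** By Kantorovich–Rubinstein duality and mollification, it suffices to prove $\mathbb P^\star f-\mu f\le\varepsilon$ for every $f\in C^1(\mathbb R^D)$ that is 1-Lipschitz for $\|\cdot\|_\lambda$.

Put $k(y)=y_1/\lambda_1-f(y)$. Then $k$ is 2-Lipschitz and $0\le\partial_\lambda k\le2$. With $U=\widetilde Y-\sigma(\widetilde Y)\lambda$,
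$$\mathbb P^\star f-\mu f=\widetilde{\mathbb P}\sigma+\frac1{\lambda_1}\int y_1u-\int ku-\mathbb E[k(\widetilde Y)-k(U)].\tag{10}$$

Write the last difference as an integral of $\partial_\lambda k$ along the segment from $U$ to $\widetilde Y$. The pilot density is at least $p_{\min}$, so Fubini's theorem gives
$$\mathbb E[k(\widetilde Y)-k(U)]\ge p_{\min}\int_{\mathcal Y}\partial_\lambda k(y)\,\min\{\Delta',\tau^+(y)\}\,dy.$$
Let $V=\int_{\mathcal Y}\partial_\lambda k$. The layer $\{y\in\mathcal Y:\tau^+(y)<V/(8D)\}$ has volume at most $V/4$, so it contributes at most $V/2$ to $V$. Hence
$$\mathbb E[k(\widetilde Y)-k(U)]\ge\frac{p_{\min}V}{2}\min\Big\{\Delta',\frac V{8D}\Big\}.$$

Apply Lemma 3 and maximize over $V\ge0$, treating the two terms of the minimum separately:
$$-\int ku-\mathbb E[k(\widetilde Y)-k(U)]\le Z_2+C\Big(\frac{Z_1^2}{\Delta'}+Z_1^{4/3}\Big).$$
Because $s>1/2$, we have $(\rho\log n)^{4/3}\lesssim h_n^{s+3/2}\le\bar\rho_*$. By (9) and (10), $\mathbb P^\star f-\mu f\le\widetilde{\mathbb P}\sigma+r=\varepsilon$ once the constant in $r$ is large enough. The cost is continuous, so an optimal coupling exists, and $\mathbb P^\star\in\mathcal U$.

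**Gap and bias.** By (1) and (9), for a large enough constant in $r$,
$$\Gamma\le2Dr+\sum_j\Big|\int y_ju\Big|\le3Dr.$$
Finally,
$$B=\sum_j\int y_ju+\widetilde{\mathbb P}\sigma\sum_j\lambda_j\le O(\bar\rho_*)+\frac\Delta2\le\Delta$$
for large $n$, because $\bar\rho_*=o(\rho)$ and $\Delta\ge\rho$. ∎
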